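# MONOTONE COMPARATIVE STATICS WITHOUT A COST FUNCTION, WITH AN APPLICATION TO DEFERRED ACCEPTANCE UNDER NONADDITIVE RANDOM UTILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galichon, Hsieh, and Sylvestre characterize the convex costs with a submodular conjugate by the monotonicity, in their Q-order, of the quantities rejected under capacity constraints. We extend this characterization from subdifferentials to all maximal monotone supply correspondences on $\mathbb R^n$, with a one-sided law of supply in place of submodularity. No lattice condition on the domain is needed. The response to prices alone, or a weak response to capacities alone, suffices for the converse. Under these equivalent conditions, every constrained choice extends to a single-valued monotone choice rule. The comparative statics hold in a larger class, the exchangeable correspondences, which includes nonadditive random utility models with utilities continuous and strictly increasing in price. For exchangeable market sides with compact graphs and choke prices, aggregate deferred acceptance converges along the whole sequence and clears the market up to $\varepsilon$ in $O(1/\varepsilon)$ rounds.

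**Keywords:** monotone comparative statics, Q-order, maximal monotone operators, substitutes, deferred acceptance, random utility.

**JEL Classification:** C61, C78, D58

## 1. Introduction

Goods are substitutes when making some of them more available, or more rewarding, leads an agent to turn down more of the others. For a finite set $\mathcal Z$ of divisible goods, Galichon, Hsieh, and Sylvestre (2023), hereafter GHS, study this idea through a firm with a closed convex cost $c$. The firm faces prices $p$ and capacities $b$, and solves

$$\max_{q\le b}\ \{p^\top q-c(q)\}. \tag{1.1}$$

The vector $b-q$ is rejected. The main theorem of GHS (their theorem 3) identifies four properties: $c$ satisfies an exchange inequality; the conjugate $c^*$ is submodular; supply falls when other prices rise; and the rejection of goods with unchanged prices rises with $(p,b)$. Sets of solutions are compared in an exchange order, the Q-order. The current version of the theorem (GHS 2026, theorem 2.4) recovers submodularity from monotone rejections under the assumption that $\operatorname{dom}c^*$ is a sublattice.

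Constrained choice makes sense without $c$. Let $S(u)$ be the set of quantities supplied at prices $u$. A capacity is enforced by lowering the effective price of the good, for instance through waiting, so that

$$q\in S(u),\qquad q\le b,\qquad u\le p,\qquad (p-u)^\top(b-q)=0. \tag{1.2}$$

For $S=\partial c^*$ these are the Kuhn–Tucker conditions of (1.1). But the existence of $c$ is a strong restriction, since it makes cross-price effects symmetric. It excludes linear systems with asymmetric cross effects. It also excludes, in general, populations whose cost of waiting depends on both the agent and the option.

We show that this restriction can be removed. Our main result, theorem 2, proves the equivalence of GHS for every maximal monotone $S$. Submodularity is replaced by the inequality

$$(q-q')^\top(u-u')^+\ge0\qquad\text{for all }q\in S(u),\ q'\in S(u'). \tag{1.3}$$

The result also says more when a cost function exists. The sublattice assumption is unnecessary, and a weak form of monotonicity in capacities alone already implies submodularity. In the other direction, every optimal choice extends to a single-valued rule whose rejections are monotone in the ordinary sense.

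The obstacle is that the Q-order asks for one transfer that is feasible in two solution sets at once. GHS find it by adding the two costs, and we have no costs to add. We instead magnify $S$ around a price. In the limit it becomes the subdifferential of a support function, and (1.3) can then be integrated. Gross substitutability alone does not yield the Q-order (example 2).

Earlier exchange characterizations start from a function. This is the case for the S-convexity of Chen and Li (2024), and for Léger and Sylvestre (2025), who carry the duality of GHS to Banach lattices. The analysis of divisible substitutes by Milgrom and Strulovici (2009) likewise starts from a valuation. Closest to us in dispensing with optimization are Galichon, Samuelson, and Vernet (2022). They order sets of equilibrium *prices* in the strong set order, whereas we order sets of *quantities* in the Q-order. Inequality (1.3) is the T-monotonicity of Brezis and Stampacchia (1968). Its link with submodularity in the case of subdifferentials is classical; see Barthélemy (1996).

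The comparative statics use only two properties of $S$, which define what we call exchangeable correspondences (theorem 1). These properties also hold in nonadditive random utility models, which need not be monotone. As an application, we run the deferred acceptance algorithm of GHS without welfare functions. When both sides are exchangeable, with compact graphs and prices at which demand vanishes, the whole sequence of proposals converges to an equilibrium matching.

**Notations.** Vectors in $\mathbb R^{\mathcal Z}$ are ordered coordinatewise, and $x\ll y$ means strict inequality in every coordinate. We write $x^+=x\vee0$ and $x^-=(-x)^+$, and $[x,y]$ for an order interval. Expressions such as $\{u>u'\}$ denote sets of coordinates. For $F\subseteq\mathcal Z$, $\pi_F$ is the projection on $\mathbb R^F$, and $1_Fx$ is $x$ with the coordinates outside $F$ set to zero. The unit vectors are $e_z$, and $\sigma_X$ is the support function of a set $X$.

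A *supply correspondence* is a map $S:\mathbb R^{\mathcal Z}\rightrightarrows\mathbb R^{\mathcal Z}$ with closed graph and convex, possibly empty, values. A correspondence is *monotone* if it obeys the law of supply, $(q-q')^\top(u-u')\ge0$ for $q\in S(u)$ and $q'\in S(u')$. It is *maximal monotone* if, in addition, no larger graph is monotone. Maximal monotone correspondences are supply correspondences, and they include $\partial c^*$ for every closed proper convex $c$.

## 2. Monotone comparative statics

### 2.1. Exchangeable correspondences

**Definition 1.** The set of *choices* $Q(p,b)$ consists of the vectors $q$ for which (1.2) holds with some $u$, called a *shadow price* of $q$. The set of *rejections* is $R(p,b)=b-Q(p,b)$. A capacity $b$ is *interior* if $b\gg q$ for some $q$ in the range of $S$.

A smooth computation, given only as motivation, suggests that symmetry should not matter. Let $S$ be a function with Jacobian $J$, and suppose the set $K$ of binding capacities is locally constant. Raising these capacities by $db_K$ changes the other quantities by $J_{K^cK}J_{KK}^{-1}db_K$. If $J$ has nonpositive off-diagonal entries and $J+J^\top$ is positive definite, then $J_{KK}^{-1}\ge0$, so the other quantities fall. To treat set-valued choices we need the order of GHS.

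**Definition 2** (GHS). For sets $X,Y$, write $X\le_QY$ if for all $x\in X$, $y\in Y$ and $\delta_1\in[0,(x-y)^+]$ there is $\delta_2\in[0,(x-y)^-]$ with

$$x-\delta_1+\delta_2\in X,\qquad y+\delta_1-\delta_2\in Y.$$

A set with $X\le_QX$ is a *matron*. A function $c$ is *exchangeable* if, for all $x,y\in\operatorname{dom}c$ and every such $\delta_1$, some such $\delta_2$ satisfies $c(x-\delta_1+\delta_2)+c(y+\delta_1-\delta_2)\le c(x)+c(y)$.

We use the duality theorem of GHS: *a closed proper convex function is exchangeable if and only if its conjugate is submodular* (GHS 2026, theorem 2.3; see also Léger and Sylvestre 2025).

**Remark 2.1.** Let $X\le_QY$, with both sets nonempty. Taking $\delta_1=(x-y)^+$ shows that every element of $X$ lies below an element of $Y$, and every element of $Y$ lies above an element of $X$.

**Definition 3.** A supply correspondence $S$ is *exchangeable* if the following hold for all $q\in S(u)$ and $q'\in S(u')$.

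- **(E1)** If $q\le q'$ on $\{u>u'\}$, then $q'\in S(u\vee u')$.
- **(E2)** If $u\le u'$ and $\delta_1\in[0,(q'-q)^+]$ is supported on $\{u=u'\}$, then there is $\delta_2\in[0,(q-q')^+]$, supported on $\{u=u'\}$, such that $q+\delta_1-\delta_2\in S(u)$ and $q'-\delta_1+\delta_2\in S(u')$.

Neither condition mentions capacities, and both depend only on the ordering of each price. Condition (E1) is a relative of the inverse isotonicity of Galichon, Samuelson, and Vernet (2022).

**Definition 4.** A *monotone choice rule* selects $C(p,b)\in Q(p,b)$ whenever this set is nonempty, in such a way that the following hold wherever $C$ is defined:

- *consistency:* $C(p,b')\le b\le b'$ implies $C(p,b)=C(p,b')$;
- *persistence:* $(p,b)\le(p',b')$ implies $C(p,b)\ge C(p',b')\wedge b$ on $\{p=p'\}$.

At fixed prices these are the axioms of Alkan and Gale (2003). Persistence implies that $b-C(p,b)\le b'-C(p',b')$ on $\{p=p'\}$.

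**Theorem 1.** *Let $S$ be an exchangeable supply correspondence.*

1. *Let $(p,b)\le(p',b')$, $E=\{p=p'\}$, $q\in Q(p,b)$ and $q'\in Q(p',b')$. For every $\delta_1\in[0,((q'\wedge b)-q)^+]$ supported on $E$, there is $\delta_2\in[0,(q-q')^+]$ supported on $E$ such that*
$$q+\delta_1-\delta_2\in Q(p,b),\qquad q'-\delta_1+\delta_2\in Q(p',b').$$
*In particular, $\pi_ER(p,b)\le_Q\pi_ER(p',b')$.*
2. *If $b\le b'$ and some element of $Q(p,b')$ lies below $b$, then $Q(p,b)=\{q\in Q(p,b'):q\le b\}$.*
3. *For every $q^0\in Q(p^0,b^0)$ there is a monotone choice rule with $C(p^0,b^0)=q^0$.*

*Conversely, a supply correspondence whose domain is closed under $\vee$ and which satisfies (1) and (2) is exchangeable.*

Part (1) says more than the comparison of projections, because the exchange leaves the goods whose prices have changed untouched.

### 2.2. Monotone comparative statics under the law of supply

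For maximal monotone correspondences, exchangeability reduces to a single inequality. Inequality (1.3) asks that the law of supply hold on the goods whose prices have risen, whatever happens to the other prices.

**Theorem 2.** *Let $S$ be maximal monotone on $\mathbb R^{\mathcal Z}$. The following assertions are equivalent:*

1. *$S$ is exchangeable;*
2. *$S$ satisfies (1.3);*
3. *for all $p\le p'$, we have $\pi_{\{p=p'\}}S(p')\le_Q\pi_{\{p=p'\}}S(p)$;*
4. *for all $(p,b)\le(p',b')$, we have $\pi_{\{p=p'\}}R(p,b)\le_Q\pi_{\{p=p'\}}R(p',b')$;*
5. *for all $p$ and $b\le b'$ with $b'$ interior and $R(p,b')\ne\emptyset$, every element of $R(p,b)$ lies below an element of $R(p,b')$;*
6. *for every $q^0\in Q(p^0,b^0)$ there is a monotone choice rule with $C(p^0,b^0)=q^0$.*

Assertions (1)–(4) correspond, in the same order, to those of GHS. When $S=\partial c^*$, the set $Q(p,b)$ is contained in the set $Q_c(p,b)$ of solutions of (1.1). The two coincide at interior capacities, by the sum rule for subdifferentials. At other capacities multipliers may fail to exist, and the next statement covers these too.

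**Corollary 1.** *Let $c$ be closed, proper and convex, and let $S=\partial c^*$. Each assertion of theorem 2 is equivalent to the exchangeability of $c$. This remains true if $Q$ and $R$ are replaced by $Q_c$ and $b-Q_c$ in (4), (5) and (6).*

In particular, the sublattice assumption can be deleted from theorem 2.4 of GHS (2026). The proofs are in appendix A.

**Example 1** (Asymmetric cross effects). Let $J$ have nonpositive off-diagonal entries, with $J+J^\top$ positive semidefinite. Let $g(u)=\max_zu_z$ and $S(u)=Ju+\partial g(u)$. This set-valued correspondence is maximal monotone. It satisfies (1.3), because $g$ is submodular and

$$(d^+)^\top Jd=(d^+)^\top Jd^+-(d^+)^\top Jd^-\ge0\qquad\text{for all }d.$$

All the assertions of theorem 2 therefore hold. If $J$ is not symmetric, no cost function generates $S$.

**Example 2** (Monotonicity cannot be replaced by gross substitutes). On $\mathbb R^3_+$ let $N(x)=\max(x_1,x_2)+x_3$, and let $X=\{x\ge0:N(x)\le1\}$. Define

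$$S(u)=\begin{cases}\{u^+/N(u^+)\}&\text{if }u^+\neq0,\\ \{x\in X:x=0\text{ on }\{u<0\}\}&\text{if }u\le0.\end{cases}$$

This is a supply correspondence with gross substitutes: if $u\le u'$ and $q\in S(u)$, some $q'\in S(u')$ satisfies $q'\le q$ on $\{u=u'\}$. Indeed, one takes $q'=0$ if $u'\le0$, and the only element of $S(u')$ otherwise.

Yet $S(0)=X$ is not a matron. For $x=e_1+e_2$, $y=e_3$ and $\delta_1=e_1$, the requirement $y+\delta_1-\delta_2\in X$ forces $\delta_2=e_3$, and then $x-\delta_1+\delta_2=e_2+e_3\notin X$. Since $Q(0,b)=X$ for large $b$, assertions (3) and (4) both fail.

**Example 3** (Choice rules cannot always be continuous). On $[-1,1]\times[0,1]$ let

$$c(q)=\frac{(q_1^-)^2}{1+q_2}+\frac{(q_1^+)^2}{2-q_2}.$$

This function of two variables is convex and supermodular. After reversing the signs of $q_2$ and $p_2$, the preservation of supermodularity under maximization (Topkis 1998) shows that $c^*$ is submodular. Take $p=(3,0)$ and $b=(\beta,2)$ with $|\beta|<1$. The only choice is $(\beta,1)$ if $\beta<0$, and $(\beta,0)$ if $\beta>0$. Hence every selection is discontinuous at $\beta=0$.

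## 3. An application to NTU matching

### 3.1. Equilibrium matchings

Let $\mathcal X$ and $\mathcal Y$ be finite sets of types, say passengers and drivers, and let $\mathcal Z=\mathcal X\times\mathcal Y$. Each side is described by the masses of matches that it seeks, as a function of the terms it receives. The terms are $\alpha$ for passengers and $\gamma$ for drivers when nobody waits, and waiting lowers them.

**Definition 5.** A *market side with top terms $\alpha$* is an exchangeable supply correspondence $S$ such that:

- its domain is a box $[\ell,\alpha]$ with $\ell\ll\alpha$;
- its graph is compact and its values lie in $\mathbb R^{\mathcal Z}_+$;
- $q_z=0$ whenever $q\in S(u)$ and $u_z=\ell_z$.

For instance, let $S$ be maximal monotone with full domain, satisfy (1.3), and have a bounded range in $\mathbb R_+^{\mathcal Z}$, with $0\in S(u^0)$ for some $u^0$. Then (1.3) forces $q_z=0$ when $u_z<u^0_z$. The restriction of $S$ to $[\ell,\alpha]$ is thus a market side for any $\ell\ll u^0\wedge\alpha$. Section 3.4 gives a second family.

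**Definition 6.** Let $S^X$ and $S^Y$ be market sides with top terms $\alpha$ and $\gamma$. An *equilibrium matching* is a triple $(\mu,U,V)$ with

$$\max\{U-\alpha,V-\gamma\}=0,\qquad \mu\in S^X(U)\cap S^Y(V).$$

This is the generalized equilibrium of GHS, with correspondences in place of subdifferentials of welfare functions. The maximum is coordinatewise, so at most one side waits for each pair of types.

### 3.2. Deferred acceptance algorithm

Write $Q^X$ and $Q^Y$ for the choices of the two sides. Fix a vector $\bar\mu$ with $\bar\mu\gg q$ for all $q$ in the range of $S^X$. The algorithm of GHS takes the following form.

**Algorithm 1.** Start from $\mu^{A,0}=\bar\mu$ and $\mu^{T,-1}=0$. For $k\ge0$:

*Proposal phase:* pick any $\mu^{P,k}\in Q^X(\alpha,\mu^{A,k})$ with $\mu^{P,k}\ge\mu^{T,k-1}$.

*Disposal phase:* pick any $\mu^{T,k}\in Q^Y(\gamma,\mu^{P,k})$.

*Update phase:* set $\mu^{A,k+1}=\mu^{A,k}-(\mu^{P,k}-\mu^{T,k})$.

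**Theorem 3.** *Let $S^X$ and $S^Y$ be market sides. Whatever selections are made in algorithm 1:*

1. *every phase can be carried out;*
2. *for every $k$ there are $U^k,V^k$ with $\max\{U^k-\alpha,V^k-\gamma\}=0$, $\mu^{P,k}\in S^X(U^k)$ and $\mu^{T,k}\in S^Y(V^k)$;*
3. *for every $\varepsilon>0$, some round $k\le\|\bar\mu\|_1/\varepsilon$ has $\|\mu^{P,k}-\mu^{T,k}\|_1\le\varepsilon$;*
4. *$\mu^{P,k}$ and $\mu^{T,k}$ converge to a common limit $\mu$, and $(\mu,U,V)$ is an equilibrium matching for every limit point $(U,V)$ of the bounded sequence $(U^k,V^k)$.*

The proof is in appendix C. Part (3) bounds the market-clearing error, not the distance to the limit.

### 3.3. Links with the literature

Theorem 4 of GHS (2023) assumes submodular welfare functions and gives convergence along a subsequence. Our arguments for part (3) and for the convergence of proposals use only inequalities built into the algorithm. They apply equally in the setting of GHS, where passing to a subsequence of proposals is therefore unnecessary.

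Alkan and Gale (2003) need no welfare function, but they start from single-valued choice functions that are consistent, persistent and continuous. Murota and Yokoi (2015) derive consistency and persistence from M$^\natural$-concave valuations. Imamura and Kawase (2026) obtain all three properties for the concave closures of such valuations by breaking ties with a quadratic function. We use the same device for theorem 1(3). Example 3 shows that continuity is out of reach in our class, so theorem 3 cannot be obtained by applying the result of Alkan and Gale to a selection.

### 3.4. Application to matching with nonadditive random utility

We consider the nonadditive discrete choice model studied, for demand inversion, by Bonnet, Galichon, Hsieh, O'Hara, and Shum (2022). Agents $\omega$ form a finite measure space $(\Omega,\nu)$. Each has a menu $\mathcal Z(\omega)\subseteq\mathcal Z$ and an outside option $0$ with utility $W_0(\omega)\in\mathbb R$. For a passenger of type $x$, the menu is $\{x\}\times\mathcal Y$.

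Fix $\ell\ll\alpha$. Option $z$ yields $W_z(u_z,\omega)\in[-\infty,\infty)$. We assume that this utility is continuous and strictly increasing in $u_z\in[\ell_z,\alpha_z]$, that $W_z(\ell_z,\omega)<W_0(\omega)$, and that menus and utilities are measurable in $\omega$.

Let $B(u,\omega)\subseteq\mathcal Z(\omega)\cup\{0\}$ be the set of best options. For $u\in[\ell,\alpha]$, let $S(u)$ be the set of vectors $(\int\lambda_z\,d\nu)_{z\in\mathcal Z}$, where $\lambda(\omega)$ is a measurable lottery on $B(u,\omega)$. Ties may have positive mass.

**Proposition 1.** *The correspondence $S$ is a market side. Hence theorem 1 applies to it, and theorem 3 applies when both sides have this form.*

The proof is in appendix B.

**Example 4** (Heterogeneous waiting costs). Suppose that waiting a time $\tau$ for option $z$ yields $a_z(\omega)-\kappa_z(\tau,\omega)$, where $\kappa_z(\cdot,\omega)$ is continuous, strictly increasing and unbounded on $[0,\infty)$. Setting $u_z=e^{-\tau}\in[0,1]$ puts this model in the form above, with $u_z=0$ standing for an infinite wait. The additive model of GHS is the case $\kappa_z(\tau,\omega)=\tau$. Here the cost of waiting may be nonlinear and may vary with both the agent and the option.

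## Appendix A. Proof of the MCS results

### A.1. Proof of theorem 1

We first order the shadow prices. Let $(p,b)\le(p',b')$, and let $q\in Q(p,b)$ and $q'\in Q(p',b')$ have shadow prices $u$ and $u'$. If $u_z>u'_z$, then $u'_z<p'_z$, so $q'_z=b'_z\ge q_z$. By (E1), $q'\in S(u\vee u')$. Since $u'\le u\vee u'\le p'$,

$$u\vee u'\text{ is a shadow price of }q'\text{ at }(p',b'). \tag{A.1}$$

**Proof of (1).** By (A.1) we may assume $u\le u'$. If $\delta_{1,z}>0$, then $q_z<b_z$ and $z\in E$, so

$$u_z=p_z=p'_z\ge u'_z\ge u_z.$$

Thus $\delta_1$ is supported on $\{u=u'\}$, and (E2) provides $\delta_2$. If $\delta_{2,z}>0$, then $q'_z<q_z\le b'_z$, so

$$p'_z=u'_z=u_z\le p_z\le p'_z.$$

Put $\delta=\delta_1-\delta_2$. We have shown that $u=u'=p=p'$ on the support of $\delta$. Hence $\delta_2$ is supported on $E$, and the transfer preserves both complementarity conditions in (1.2). Moreover $q+\delta\le q+\delta_1\le b$ and $q'-\delta\le q\vee q'\le b'$. This proves the exchange property.

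For the last statement, let $r=b-q$ and $r'=b'-q'$. Then $r-r'\le q'-q$ and $r-r'\le b-q$. Therefore

$$(r-r')^+\le((q'\wedge b)-q)^+,\qquad (q-q')^+\le(r-r')^-.$$

Any $\delta_1$ admissible for $\pi_Er$ and $\pi_Er'$, extended by zero, is thus admissible above. The resulting $\delta_2$ is the one required by definition 2.

**Proof of (2).** An element of $Q(p,b')$ below $b$ belongs to $Q(p,b)$, with the same shadow price. Fix such an element $q'$, with shadow price $u'$ at $(p,b')$. Let $q\in Q(p,b)$ have shadow price $u$. By (A.1), applied within $Q(p,b)$, the vector $u\vee u'$ is a shadow price of $q$ at $(p,b)$. If $(u\vee u')_z<p_z$, then $q_z=b_z$ and $b'_z=q'_z\le b_z$, so $q_z=b'_z$. Hence $q\in Q(p,b')$.

**Proof of (3).** By (A.1), any two elements of $Q(p,b)$ have a common shadow price, so $Q(p,b)$ is convex. If one element has shadow price $u$, then every element has a shadow price in the compact set $[u,p]$. Since the graph of $S$ is closed, $Q(p,b)$ is closed.

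Let $C(p,b)$ be the Euclidean projection of $q^0$ on $Q(p,b)$. Then $C(p^0,b^0)=q^0$, and consistency follows from (2). Let $(p,b)\le(p',b')$, $q=C(p,b)$ and $q'=C(p',b')$. Suppose that $t=\min(q'_z,b_z)-q_z>0$ for some $z\in\{p=p'\}$. Apply (1) with $\delta_1=te_z$. The vector $\delta=\delta_1-\delta_2$ is nonzero, and each of its coordinates lies between $0$ and the corresponding coordinate of $q'-q$. Hence

$$\|q+\delta-q^0\|^2+\|q'-\delta-q^0\|^2-\|q-q^0\|^2-\|q'-q^0\|^2=-2\delta^\top(q'-q-\delta)\le0.$$

The left side is positive by uniqueness of the projections. This contradiction proves persistence.

**Proof of the converse.** For (E2), take $b\gg q\vee q'$ and apply (1) at $(u,b)\le(u',b)$. The two new choices lie below $q\vee q'$, so their shadow prices are $u$ and $u'$.

For (E1), put $K=\{u>u'\}$ and $p=u\vee u'$. Since $S(p)\neq\emptyset$, (E2) and remark 2.1 give $y\in S(p)$ with $y\le q\le q'$ on $K$. Take $b'\gg y\vee q'$, and let $b$ equal $q'$ on $K$ and $b'$ elsewhere. Then $y\in Q(p,b')$ and $y\le b$. Also $q'\in Q(p,b)$, with shadow price $u'$. By (2), $q'\in Q(p,b')$. As $q'\ll b'$, this means $q'\in S(p)$. ∎

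### A.2. Two lemmas on convex functions

Let $F\subseteq\mathcal Z$. For closed proper convex functions $\varphi$ and $\psi$, write $\varphi\preceq_F\psi$ if

$$\varphi(v-w)+\psi(v'+w)\le\varphi(v)+\psi(v')\quad\text{for all }v,v',\text{ where }w=1_F(v-v')^+. \tag{A.2}$$

Thus $\varphi\preceq_{\mathcal Z}\varphi$ means that $\varphi$ is submodular. The first lemma is a variant of the support function criterion of GHS (2023, corollary 1), in which the coordinates outside $F$ stay fixed.

**Lemma 1.** *Let $X,X'$ be nonempty closed convex sets with $\sigma_X\preceq_F\sigma_{X'}$. Let $q\in X$, $q'\in X'$ and $d=q'-q$. For every $\delta_1\in[0,1_Fd^+]$ there is $\delta_2\in[0,1_Fd^-]$ such that $q+\delta_1-\delta_2\in X$ and $q'-\delta_1+\delta_2\in X'$.*

*Proof.* Writing $\delta=\delta_1-\delta_2$, choose $\delta_2\in[0,1_Fd^-]$ to minimize

$$\tfrac12\operatorname{dist}(q+\delta,X)^2+\tfrac12\operatorname{dist}(q'-\delta,X')^2.$$

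Let $y$ and $y'$ be the projections of $q+\delta$ on $X$ and of $q'-\delta$ on $X'$. Put $v=q+\delta-y$ and $v'=q'-\delta-y'$, so that $\sigma_X(v)=v^\top y$ and $\sigma_{X'}(v')=v'^\top y'$. The gradient of the objective with respect to $\delta$ is $m=v-v'$.

Let $z\in F$. If $d_z\ge0$, then $0\le\delta_z\le d_z$, so $m_z\delta_z\le m_z^+d_z$. If $d_z<0$, then $\delta_z$ is optimal in $[d_z,0]$. It equals $d_z$ when $m_z>0$ and $0$ when $m_z<0$, so $m_z\delta_z=m_z^+d_z$. Since $\delta$ vanishes outside $F$, we get $m^\top\delta\le w^\top d$ for $w=1_Fm^+$. By (A.2),

$$\begin{aligned}\|v\|^2+\|v'\|^2&=v^\top(q+\delta)+v'^\top(q'-\delta)-\sigma_X(v)-\sigma_{X'}(v')\\&\le v^\top(q+\delta)+v'^\top(q'-\delta)-(v-w)^\top q-(v'+w)^\top q'\\&=m^\top\delta-w^\top d\le0.\end{aligned}$$

Both distances are therefore zero. ∎

The second lemma adapts the classical passage from order-preserving resolvents to submodularity.

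**Lemma 2.** *Let $\varphi,\psi$ be closed, proper and convex. Suppose that $(y-y')^\top1_F(a-a')^+\ge0$ whenever $y\in\partial\varphi(a)$ and $y'\in\partial\psi(a')$. Then $\varphi\preceq_F\psi$.*

*Proof.* Let $\varphi_\lambda(x)=\min_a\{\varphi(a)+\|x-a\|^2/(2\lambda)\}$ be the Moreau envelope. It is continuously differentiable and increases to $\varphi$ as $\lambda\downarrow0$. Its gradient $y=\nabla\varphi_\lambda(x)$ belongs to $\partial\varphi(a)$, where $a=x-\lambda y$. Define $\psi_\lambda$, $y'$ and $a'$ in the same way at a point $x'$.

Suppose $x\le x'$ on $F$. Then $\lambda(y-y')\le-(a-a')$ on $F$, and the hypothesis forces $a\le a'$ on $F$. Consequently $y_z\ge y'_z$ for every $z\in F$ with $x_z=x'_z$.

Now take $v,v',w$ as in (A.2). For $t\in[0,1]$, the points $x=v-w+tw$ and $x'=v'+tw$ satisfy $x\le x'$ on $F$, with equality on the support of $w$. Hence $w^\top\nabla\varphi_\lambda(x)\ge w^\top\nabla\psi_\lambda(x')$. Integrating over $t$ gives

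$$\varphi_\lambda(v-w)+\psi_\lambda(v'+w)\le\varphi_\lambda(v)+\psi_\lambda(v').$$

Let $\lambda\downarrow0$. ∎

### A.3. Proof of theorem 2

We use the following facts about a maximal monotone correspondence $S$ in finite dimension (Rockafellar and Wets 1998, chapter 12).

- **(M1)** Its graph is closed and its values are convex. For every $x$ and $\lambda>0$, there are $v$ and $y\in S(v)$ with $v+\lambda y=x$ (Minty's theorem).
- **(M2)** The set $D=\operatorname{cl}\operatorname{dom}S$ is convex, and its relative interior $\operatorname{ri}D$ is contained in $\operatorname{dom}S$. For $u\in\operatorname{dom}S$, the recession cone of $S(u)$ is the normal cone to $D$ at $u$.
- **(M3)** The inverse of $S$ is maximal monotone. A sum of two maximal monotone correspondences is maximal monotone if the domain of one meets the interior of the domain of the other.

Assertion (1) implies (3) by (E2), and it implies (4) and (6) by theorem 1. Assertion (4) implies (5) by remark 2.1, and (6) implies (5) by persistence. Three implications remain.

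**Proof of (2) $\Rightarrow$ (1).** *Condition (E1).* Let $q\in S(u)$ and $q'\in S(u')$, with $q\le q'$ on $K=\{u>u'\}$. Put $a=u\vee u'$. By (M1) there are $v$ and $y\in S(v)$ with $v+y=a+q'$. Set $h=v-a=q'-y$.

On $\{u'>v\}$ we have $q'-y=h<0$. Inequality (1.3) for $(u',q')$ and $(v,y)$ therefore forces $v\ge u'$. It follows that $\{u>v\}\subseteq K$, and on $\{u>v\}$ we have $q-y\le h<0$. A second use of (1.3) gives $v\ge u$. Thus $h\ge0$. By monotonicity,

$$0\le(y-q')^\top(v-u')=-h^\top(h+a-u')\le-\|h\|^2.$$

So $h=0$, that is, $q'\in S(a)$.

*Condition (E2).* Let $u\le u'$ belong to $\operatorname{dom}S$, and put $F=\{u=u'\}$, $X=S(u)$ and $X'=S(u')$. Take $y\in\partial\sigma_X(v)$, which means that $y$ maximizes $v^\top x$ over $x\in X$. For $\lambda>0$, (M1) provides $y_\lambda$ such that

$$y_\lambda\in S(u+\lambda v_\lambda),\qquad\text{where }v_\lambda=y+v-y_\lambda.$$

Monotonicity with respect to $(u,y)$ gives

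$$\|y_\lambda-y\|^2\le v^\top(y_\lambda-y).$$

Thus $y_\lambda$ is bounded. Any limit point $\bar y$ as $\lambda\downarrow0$ lies in $X$, so $\|\bar y-y\|^2\le v^\top(\bar y-y)\le0$. Hence $y_\lambda\to y$ and $v_\lambda\to v$.

Construct $y'_\lambda$ and $v'_\lambda$ in the same way from $u'$ and $y'\in\partial\sigma_{X'}(v')$. Since $u<u'$ outside $F$, for small $\lambda$ we have

$$(u+\lambda v_\lambda-u'-\lambda v'_\lambda)^+=\lambda1_F(v_\lambda-v'_\lambda)^+.$$

Apply (1.3), divide by $\lambda$ and pass to the limit. This gives $(y-y')^\top1_F(v-v')^+\ge0$. By lemma 2, $\sigma_X\preceq_F\sigma_{X'}$, and lemma 1 yields (E2).

**Proof of (5) $\Rightarrow$ (2).** Let $q\in S(u)$, $q'\in S(u')$ and $K=\{u>u'\}$. Fix $b'\gg q\vee q'$, which is interior, and let $\varepsilon>0$. Define

$$(p_z,b_z)=\begin{cases}(u_z,\ b'_z)&\text{if }z\in K,\\(u'_z+\varepsilon,\ q_z)&\text{if }z\notin K.\end{cases}$$

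Then $b\le b'$ and $p\gg u'$. Moreover $q\in Q(p,b)$, with shadow price $u$.

Let $M=S^{-1}+N$, where $N$ is the normal cone map of $\{y:y\le b'\}$. By (M3), $M$ is maximal monotone. We have $Q(p,b')=M^{-1}(p)$ and $u'\in M(q')$.

We check that $Q(p,b')\ne\emptyset$. By (M1), for each $\eta>0$ there is $y_\eta$ with $p-\eta(y_\eta-q')\in M(y_\eta)$. Monotonicity gives $(p-u')^\top(y_\eta-q')\ge0$. As $p-u'\gg0$ and $y_\eta\le b'$, the family $(y_\eta)$ is bounded. Any limit point as $\eta\downarrow0$ belongs to $M^{-1}(p)$.

Assertion (5) now gives $y\in Q(p,b')$ with $b'-y\ge b-q$. In particular $y\le q$ on $K$. By monotonicity of $M$,

$$0\le(p-u')^\top(y-q')\le(q-q')^\top(u-u')^++\varepsilon\sum_{z\notin K}(b'_z-q'_z).$$

Letting $\varepsilon\downarrow0$ proves (1.3).

**Proof of (3) $\Rightarrow$ (2).** Let $q\in S(u)$, $q'\in S(u')$ and $d=u-u'$.

*Step 1: the case $u\vee u'\in\operatorname{dom}S$.* By (3) and remark 2.1, there is $y\in S(u\vee u')$ with $y\le q$ on $\{u\ge u'\}$. Since $(u\vee u')-u'=d^+$, monotonicity gives $0\le(y-q')^\top d^+\le(q-q')^\top d^+$.

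*Step 2: tangent cones.* Let $x\in\operatorname{dom}S$. By (3), $S(x)$ is a matron, so its support function is submodular by the duality theorem. The closure of the domain of that function is therefore a sublattice. This closure is the polar of the recession cone of $S(x)$ (Rockafellar 1970, corollary 14.2.1). By (M2), it is the tangent cone $\Gamma_x$ to $D$ at $x$. So $\Gamma_x$ is a sublattice. Taking $x\in\operatorname{ri}D$ shows that the linear space $L$ parallel to the affine hull of $D$ is a sublattice.

*Step 3: the case $u,u'\in\operatorname{ri}D$.* Put $u^k=u'+kd/n$ for $0\le k\le n$. Choose $q^k\in S(u^k)$, with $q^0=q'$ and $q^n=q$. The segment from $u'$ to $u$ is a compact subset of $\operatorname{ri}D$, and $d^+\in L$. For large $n$, all the points $u^{k+1}\vee u^k=u^k+d^+/n$ therefore lie in $\operatorname{ri}D$. Step 1 gives $(q^{k+1}-q^k)^\top d^+\ge0$. Summing over $k$ proves (1.3) in this case.

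*Step 4: approximation from $\operatorname{ri}D$.* Let $r\in S(x)$, $w\in\Gamma_x$ and $\eta>0$. We claim that there are points $a_k\to x$ in $\operatorname{ri}D$ and $y_k\in S(a_k)$ whose orthogonal projections on $L$ converge to a vector $\bar y$ with

$$\bar y^\top w\ge r^\top w-\eta. \tag{A.3}$$

Fix $x^0\in\operatorname{ri}D$, $r^0\in S(x^0)$ and $\varepsilon>0$. The vector $h=w+\varepsilon(x^0-x)$ lies in $\operatorname{ri}\Gamma_x$. Hence there is $s_0>0$ such that $a_s=x+sh\in\operatorname{ri}D$ for $0<s\le s_0$. Choose $y_s\in S(a_s)$. Monotonicity gives $y_s^\top h\ge r^\top h$.

Let $\xi\in L$ be small enough that $a_{s_0}+\xi\in\operatorname{ri}D$, and fix $r_\xi\in S(a_{s_0}+\xi)$. Monotonicity also gives

$$y_s^\top\xi\le r_\xi^\top\big((s_0-s)h+\xi\big)-(s_0-s)\,r^\top h.$$

Letting $\xi$ range over a small basis of $L$ and its negatives shows that the projections of the $y_s$ on $L$ are bounded. Let $\bar y$ be a limit point as $s\downarrow0$. Then $\bar y^\top h\ge r^\top h$. Monotonicity with respect to $(x^0,r^0)$ gives $\bar y^\top(x^0-x)\le(r^0)^\top(x^0-x)$. Together these yield

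$$\bar y^\top w\ge r^\top w-\varepsilon(r^0-r)^\top(x^0-x),$$

which implies (A.3) for small $\varepsilon$.

*Step 5: the general case.* We have $-d\in\Gamma_u$ and $d\in\Gamma_{u'}$. By step 2, $-d^+\in\Gamma_u$ and $d^+\in\Gamma_{u'}$. Apply step 4 with $(x,r,w)=(u,q,-d^+)$ and with $(x,r,w)=(u',q',d^+)$. The two limits satisfy

$$\bar y^\top d^+\le q^\top d^++\eta,\qquad \bar y'^\top d^+\ge q'^\top d^+-\eta.$$

Step 3 gives $(y_k-y'_k)^\top(a_k-a'_k)^+\ge0$. Since $(a_k-a'_k)^+\in L$, we may pass to the limit and obtain $(\bar y-\bar y')^\top d^+\ge0$. Hence $(q-q')^\top d^+\ge-2\eta$ for every $\eta>0$. ∎

### A.4. Proof of corollary 1

If $\partial c^*$ satisfies (1.3), then $c^*$ is submodular by lemma 2 with $F=\mathcal Z$. Conversely, let $c^*$ be submodular, and let $q\in\partial c^*(u)$, $q'\in\partial c^*(u')$ and $w=(u-u')^+$. Then

$$0\ge c^*(u-w)-c^*(u)+c^*(u'+w)-c^*(u')\ge(q'-q)^\top w.$$

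The first statement now follows from theorem 2 and the duality theorem.

For the second, let $c$ be exchangeable. We show that theorem 1(1) holds for $Q_c$, following the argument of GHS. Given $q$, $q'$ and $\delta_1$ as in that statement, exchangeability provides $\delta_2\in[0,(q-q')^+]$ such that $\delta=\delta_1-\delta_2$ satisfies

$$c(q+\delta)+c(q'-\delta)\le c(q)+c(q').$$

Both new vectors are feasible, and the sum of the two profits rises by at least $(p'-p)^\top\delta_2\ge0$. Hence both are optimal, and $\delta_2$ is supported on $\{p=p'\}$.

The sets $Q_c(p,b)$ are closed and convex, and they satisfy theorem 1(2) because they are sets of maximizers. The arguments of section A.1 then give assertions (4) and (6) for $Q_c$. Each of these implies (5) for $Q_c$. Finally, (5) for $Q_c$ implies (5) for $Q$, because $Q\subseteq Q_c$ with equality at interior capacities. ∎

## Appendix B. Exchangeability of random utility models

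*Proof of proposition 1.* Set $e_0=0$, and extend every vector $v\in\mathbb R^{\mathcal Z}$ by $v_0=0$. Grouping agents by their sets of best options shows that $S(u)$ is the polytope

$$S(u)=\sum_B\nu\{\omega:B(u,\omega)=B\}\ \operatorname{conv}\{e_z:z\in B\},$$

where the sum runs over the nonempty subsets of $\mathcal Z\cup\{0\}$. Its support function is

$$\sigma_{S(u)}(v)=\int\max_{z\in B(u,\omega)}v_z\,d\nu(\omega).$$

If $u^k\to u$, then for each $\omega$ we have $B(u^k,\omega)\subseteq B(u,\omega)$ for large $k$. Fatou's lemma gives $\limsup_k\sigma_{S(u^k)}(v)\le\sigma_{S(u)}(v)$, so the graph of $S$ is closed. It is bounded, and the values are nonnegative. Option $z$ is never best when $u_z=\ell_z$. It remains to prove (E1) and (E2). We omit $\omega$ from the utilities, and read $W_0(u_0)$ as the constant $W_0$.

*Condition (E1).* Let lotteries $\lambda$ and $\lambda'$ generate $q\in S(u)$ and $q'\in S(u')$, with $q\le q'$ on $K=\{u>u'\}$. Let $\Omega'$ be the set of agents for whom $B(u',\omega)$ meets $K$. Take $\omega\in\Omega'$, $z\in B(u',\omega)\cap K$ and an available option $j\notin K$. Then

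$$W_j(u_j)\le W_j(u'_j)\le W_z(u'_z)<W_z(u_z).$$

Hence $B(u\vee u',\omega)=B(u,\omega)\subseteq K$ on $\Omega'$. It follows that

$$\sum_{z\in K}q_z\ge\nu(\Omega')\ge\sum_{z\in K}q'_z\ge\sum_{z\in K}q_z.$$

Equality holds throughout. So $q=q'$ on $K$, and up to null sets, $\lambda'$ is concentrated on $K$ within $\Omega'$, while $\lambda$ puts no mass on $K$ outside $\Omega'$.

Almost every $\omega\notin\Omega'$ thus has some $j\in B(u,\omega)\setminus K$. For every available $z\in K$ we then have $W_z(u_z)\le W_j(u_j)\le W_j(u'_j)$. Therefore $B(u',\omega)\subseteq B(u\vee u',\omega)$ for these agents.

The lottery equal to $\lambda$ on $\Omega'$ and to $\lambda'$ elsewhere is consequently optimal at $u\vee u'$, almost everywhere. It generates $q_z=q'_z$ for $z\in K$, and $q'_z$ for $z\notin K$. Hence $q'\in S(u\vee u')$.

*Condition (E2).* Let $u\le u'$ and $F=\{u=u'\}$. Take $v,v'$ and $w=1_F(v-v')^+$. By lemma 1, it suffices to prove for each agent, with $B=B(u,\omega)$ and $B'=B(u',\omega)$, that

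$$\max_B(v-w)+\max_{B'}(v'+w)\le\max_Bv+\max_{B'}v'.$$

If $B'$ does not meet $F\cup\{0\}$, this holds because $w\ge0$ and $w$ vanishes on $B'$.

Otherwise the agent's best utility is the same at $u$ and $u'$. Since utilities are strictly increasing, $B=B'\cap(F\cup\{0\})$. Let $s=\max_Bv$ and $t=\max_{B'}v'$. On $B$ we have $v-w=v\wedge v'$ and $v'+w=v\vee v'$, while $w=0$ on $B'\setminus B$. The left side is therefore at most $\min(s,t)+\max(s,t)=s+t$. ∎

## Appendix C. Convergence of the algorithm

**Lemma 3.** *For a market side with top terms $\alpha$, the set $Q(\alpha,b)$ is nonempty for every $b\ge0$.*

*Proof.* Let $H$ be a compact convex set containing the range of $S$. By Kakutani's theorem, the correspondence

$$(u,q)\mapsto\{((u+b-q)\vee\ell)\wedge\alpha\}\times S(u)$$

has a fixed point in $[\ell,\alpha]\times H$. If $q_z>b_z$ at this point, then $u_z=\ell_z$ and so $q_z=0$, which is impossible. If $q_z<b_z$, then $u_z=\alpha_z$. Thus (1.2) holds with $p=\alpha$. ∎

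*Proof of theorem 3.* **Part (1).** We argue as GHS do. Lemma 3 provides the first proposal and every disposal. Suppose round $k$ has been completed. Then $0\le\mu^{A,k+1}\le\mu^{A,k}$. By lemma 3, theorem 1(1) and remark 2.1, there is $q\in Q^X(\alpha,\mu^{A,k+1})$ with

$$\mu^{A,k+1}-q\le\mu^{A,k}-\mu^{P,k}.$$

This says that $q\ge\mu^{T,k}$, so the next proposal exists.

**Part (2).** In the spirit of Hatfield and Milgrom (2005), define the cumulative offers

$$\mu^{O,k}=\mu^{P,k}+\bar\mu-\mu^{A,k}.$$

They satisfy

$$\mu^{P,k}\le\mu^{O,k}\le\bar\mu,\qquad \mu^{O,k+1}-\mu^{O,k}=\mu^{P,k+1}-\mu^{T,k}\ge0. \tag{C.1}$$

We claim that $\mu^{T,k}\in Q^Y(\gamma,\mu^{O,k})$. This holds for $k=0$, since $\mu^{O,0}=\mu^{P,0}$. If it holds for $k$, then lemma 3, theorem 1(1) and remark 2.1 give $q\in Q^Y(\gamma,\mu^{O,k+1})$ with

$$\mu^{O,k+1}-q\ge\mu^{O,k}-\mu^{T,k}.$$

By (C.1), $q\le\mu^{P,k+1}\le\mu^{O,k+1}$. Theorem 1(2) then gives $Q^Y(\gamma,\mu^{P,k+1})\subseteq Q^Y(\gamma,\mu^{O,k+1})$, which proves the claim for $k+1$.

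Let $U^k$ be a shadow price of $\mu^{P,k}$ at $(\alpha,\mu^{A,k})$, and let $V^k$ be a shadow price of $\mu^{T,k}$ at $(\gamma,\mu^{O,k})$. The two slacks add up to

$$(\mu^{A,k}-\mu^{P,k})+(\mu^{O,k}-\mu^{T,k})=\bar\mu-\mu^{T,k}\ge\bar\mu-\mu^{P,k}\gg0.$$

In each coordinate one of them is positive, so $U^k_z=\alpha_z$ or $V^k_z=\gamma_z$.

**Part (3).** The vectors $\mu^{P,k}-\mu^{T,k}=\mu^{A,k}-\mu^{A,k+1}$ are nonnegative, and their sum is at most $\bar\mu$. Their $\ell^1$ norms cannot exceed $\varepsilon$ for all $k=0,\dots,\lfloor\|\bar\mu\|_1/\varepsilon\rfloor$.

**Part (4).** The sequence $\mu^{A,k}$ is nonincreasing and nonnegative. By (C.1), $\mu^{O,k}$ is nondecreasing and bounded. Hence $\mu^{P,k}=\mu^{O,k}+\mu^{A,k}-\bar\mu$ converges to some $\mu$. The differences $\mu^{P,k}-\mu^{T,k}$ are summable, so $\mu^{T,k}\to\mu$ as well. Since the graphs of $S^X$ and $S^Y$ are compact, the relations in part (2) pass to every limit point of $(U^k,V^k)$. ∎
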